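\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Sharp decay rates of dissipative schemes for boundary feedback control of linear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
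\maketitle

\begin{abstract}
The fine-grid limit of the numerical decay rate is determined for constant-coefficient linear hyperbolic conservation laws with boundary feedback. The number of equations and the feedback matrix are arbitrary. The scheme is any explicit dissipative one-step scheme in characteristic variables with the same order of dissipation in all components. Its boundary closure must be consistent and satisfy a normal mode condition, which holds for outflow extrapolation. The result is a necessary and sufficient condition for exponential stability uniformly in the mesh. It shows that the Lax--Wendroff scheme can be unstable on all fine grids although the continuous system and the upwind scheme are stable. For first-order schemes, rationally independent travel times and non-degenerate feedback, the additional decay due to numerical viscosity is also quantified. For two equations with a badly approximable speed ratio and generic feedback, it is either $O(\dx)$ or of exact order $\sqrt{\dx}$. The results are applied to the wave, isothermal Euler and Saint-Venant equations.
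\end{abstract}

\section{Introduction}

Flows in pipes and open channels can be driven to equilibrium by feedback acting at the boundary. Exponential decay is usually proved with a weighted $L^2$ Lyapunov function, under a dissipativity condition on the feedback matrix $K$ \cite{BC,CBN}. For linear conservation laws the exact rate is given by a characteristic equation. Stability persists under changes of the speeds precisely when $K$ satisfies the Hale--Silkowski condition \cite{BC,HVL}.

Discrete Lyapunov functions have been constructed for upwind schemes \cite{BH,GH,GS} and for slope limiter schemes \cite{Dus}. The computations in \cite{BH} decayed faster than predicted, and numerical viscosity was proposed as the cause. To examine this, Banda and Weldegiyorgis \cite[Theorem 7]{BW} discretised the modified equation of the upwind scheme for $2\times2$ systems. They proved a lower bound for the decay rate when $K$ satisfies three matrix identities, and they left higher-order schemes as further work. Herty, Hinzmann, M\"uller and Thein \cite{HHMT} treated three-point schemes for scalar equations, also in several dimensions. They bounded the Lyapunov function by the inviscid decay plus a residual that depends on the solution. These results are sufficient conditions and one-sided estimates, and they do not identify the actual rate.

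On the continuous level, small diffusion can change the rate by an amount that does not vanish with the diffusion. This was shown for particular systems by Bastin, Coron and Hayat \cite{BCH,BCH2} and, for fourth-order diffusion, by Cerpa and Labra \cite{CL}. The high-frequency damping factor behind their results also appears below.

The goal of this paper is to replace the bound of \cite{BW} by the actual rate, for systems of $m$ equations. Theorem \ref{thm:limit} gives the limit of the numerical decay rate for dissipative schemes of any order with a consistent and stable boundary closure. It also gives a decay estimate whose constant is independent of the mesh. The limit depends on the integer relations shared by the travel times and the dispersion coefficients of the scheme. Thus raising the order of a scheme can destroy stability. Theorem \ref{thm:gain} treats first-order schemes with rationally independent travel times and non-degenerate feedback. In this case the numerical rate converges to the continuous one, and we find the size of the difference. It can be of order $\dx^{1/m}$, although the viscosity is of order $\dx$.

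Our proofs use normal modes \cite{GKS} and the description of problems with two boundaries by repeated reflections, see Trefethen \cite{Tre} and also \cite{BCF}. The mechanism of Theorem \ref{thm:gain}, a balance between diffusion and Diophantine approximation, was found by Angel, Peres and Wilson \cite{APW} for the spectral gap of a card shuffle, see also \cite{BPS}.

In Section \ref{sec:problem} we define the problem and solve the case considered in \cite{BW} exactly. Section \ref{sec:main} contains the two theorems and their proofs. Section \ref{sec:examples} applies them to three test cases.

\section{Motivation and Definition of the Problem}\label{sec:problem}

Consider a linear hyperbolic system on $[0,1]$ with constant non-zero speeds, written in Riemann invariants. The incoming invariants are obtained from the outgoing ones through a matrix $K=(k_{ll'})\in\R^{m\times m}$. After replacing $x$ by $1-x$ in each component with negative speed, the system reads
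\begin{equation}\label{eq:pde}
\partial_tU+\diag(a_1,\dots,a_m)\,\partial_xU=0,\qquad U(t,0)=KU(t,1),\qquad a_l>0 .
\end{equation}
From now on, speeds are these positive numbers. The travel times are $\tau_l=1/a_l$, and $\tau=(\tau_1,\dots,\tau_m)$. Exponentials of vectors are taken componentwise, $\rho$ is the spectral radius, and $\sup\emptyset=-\infty$. Put
\[
F(w)=\det(I-K\diag w),\qquad w\in\C^m,
\]
and
\[
\sigma_c=\sup\{\Re s: F(e^{-s\tau})=0\},\qquad
\sigma_0=\sup\{\sigma\in\R: F(e^{-\sigma\tau-i\theta})=0\text{ for some }\theta\in\R^m\}.
\]
The number $\sigma_c$ is the exponential growth rate of \eqref{eq:pde}, see \cite[Chapter 3]{BC}. The Hale--Silkowski condition is
\[
\rho_0(K):=\max_{\theta\in\R^m}\rho(K\diag e^{i\theta})<1 .
\]
The following facts are classical \cite[Chapter 9]{HVL}. We include the short proof.

\begin{lem}\label{lem:poly}
The polynomial $F$ has no zero with $|w_l|<e^{-\sigma_0\tau_l}$ for all $l$. If $F\not\equiv1$, the supremum defining $\sigma_0$ is finite and attained. Moreover, $\sigma_0<0$ if and only if $\rho_0(K)<1$. If the $\tau_l$ are rationally independent, then $\sigma_c=\sigma_0$.
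\end{lem}

\begin{proof}
We may assume $F\not\equiv1$. Since $F(0)=1$, there is a largest $\sigma$ for which the closed polydisc with radii $e^{-\sigma\tau_l}$ contains a zero. Apply the maximum principle to $1/F(\varrho w)$ and let $\varrho\uparrow1$. This shows that the minimum of $|F|$ on this polydisc is attained on the torus $|w_l|=e^{-\sigma\tau_l}$. Hence $\sigma=\sigma_0$, which proves the first two claims.

Consequently $\sigma_0<0$ means that $F$ has no zero in the closed unit polydisc. This property does not depend on $\tau$, and $\sigma_0=\log\rho_0(K)$ for $\tau=(1,\dots,1)$. Finally, for rationally independent $\tau_l$, Kronecker's theorem shows that each function $s\mapsto F(e^{-s\tau-i\theta})$ is a locally uniform limit of vertical translates of $F(e^{-s\tau})$. Hurwitz's theorem gives $\sigma_c\ge\sigma_0$, and the reverse inequality is clear.
\end{proof}

We use $J$ cells of width $h=\dx=1/J$ with centres $x_j=(j-\frac12)h$. The ratio $\lambda=\dt/h$ is fixed, $t^n=n\dt$, and $\nu_l=\lambda a_l$ are the Courant numbers. A scheme with its boundary conditions is an iteration $U^{n+1}=G_JU^n$, and $\|U\|^2=h\sum_{j=1}^J|U_j|^2$.

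\begin{defn}
The numerical growth rate is $\sigma_J=\dt^{-1}\log\rho(G_J)$. The scheme is uniformly exponentially stable if there are $C_1,C_2>0$ and $J_0$ such that $\|U^n\|\le C_2e^{-C_1t^n}\|U^0\|$ for all $J\ge J_0$, $n\ge0$ and $U^0$.
\end{defn}

Thus $\sigma_c-\sigma_J$ is the additional decay produced by the scheme. In our variables, the scheme of \cite{BW} has $m=2$, $0<\nu_l\le1$ and
\begin{gather}
U^{n+1}_{l,j}=U^n_{l,j}-\nu_l(U^n_{l,j}-U^n_{l,j-1})+\frac{\epsilon_l\dt}{h^2}(U^n_{l,j+1}-2U^n_{l,j}+U^n_{l,j-1}),\label{eq:bw}\\
U_0^n=KU_J^n,\qquad \Sigma(U_1^n-U_0^n)=K\Sigma(U^n_{J+1}-U^n_J),\label{eq:bwbc}
\end{gather}
where $\epsilon_l=\frac12a_lh(1-\nu_l)$ and $\Sigma=\diag(1,-1)$. Let $\alpha=\min a_l$, $\epsilon=\max\epsilon_l$, and let $\mu>0$ satisfy $\epsilon\mu e^{\mu h}\le\alpha$. The estimate of \cite{BW} is
\[
\mathcal L^n:=h\sum_{j=1}^Je^{-\mu x_j}\big(|U^n_{1,j}|^2+e^\mu|U^n_{2,j}|^2\big)\le e^{-\eta_Nt^n}\mathcal L^0,
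\qquad \eta_N=\alpha\mu e^{-\mu h}-\epsilon\mu^2 .
\]
Its first two hypotheses on $K$ have the form
\begin{equation}\label{eq:bwhyp}
K^\top D_1K=e^{-\mu}D_1,\qquad K^\top D_2K=e^{-\mu}D_2 .
\end{equation}
Here $D_1$ and $D_2$ are diagonal, $D_1$ is positive definite, and the entries of $D_2$ are positive multiples of $\epsilon_1$ and $-\epsilon_2$.

\begin{lem}\label{lem:bw}
If $\epsilon>0$, then \eqref{eq:bwhyp} forces $K=e^{-\mu/2}\diag(\pm1,\pm1)$. For these matrices and every $J$, the solutions of \eqref{eq:bw}, \eqref{eq:bwbc} satisfy $\mathcal L^n\le e^{-\eta t^n}\mathcal L^0$ with
\[
\eta=-\frac2{\dt}\log\max_lg_l(e^{\mu h/2})=\min_l\,(a_l\mu-\epsilon_l\mu^2)+O(h^2),
\]
where
\begin{equation}\label{eq:bwsymbol}
g_l(\kappa)=\tfrac12\nu_l(3-\nu_l)\kappa^{-1}+(1-\nu_l)^2+\tfrac12\nu_l(1-\nu_l)\kappa .
\end{equation}
The rate $\eta$ is attained for $K=e^{-\mu/2}I$.
\end{lem}

\begin{proof}
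By \eqref{eq:bwhyp}, $K$ commutes with $D_1^{-1}D_2$, which is diagonal with distinct entries. So $K$ is diagonal and $k_{ll}^2=e^{-\mu}$. Then \eqref{eq:bwbc} becomes $U_0=KU_J$, $U_1=KU_{J+1}$. In component $l$, the $J$ vectors $(\kappa^j)_j$ with $\kappa^J=1/k_{ll}$ are eigenvectors with eigenvalues $g_l(\kappa)$. They are orthogonal for the weight $e^{-\mu x_j}$. The coefficients of $g_l$ are non-negative, so $|g_l(\kappa)|\le g_l(e^{\mu h/2})$. Equality occurs at $\kappa=e^{\mu h/2}$ if $k_{ll}>0$. The expansion follows from $\log g_l(e^y)=-\nu_ly+\nu_l(1-\nu_l)y^2+O(y^3)$.
\end{proof}

\begin{rem}
Whenever viscosity is present, the hypotheses of \cite{BW} thus describe two uncoupled equations. For $K=e^{-\mu/2}I$ viscosity does not increase the asymptotic rate, since $\eta\le\alpha\mu$ by Jensen's inequality. In the next section, general feedback is treated as a finite-rank perturbation of such an uncoupled problem.
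\end{rem}

\section{Main results}\label{sec:main}

Away from the boundary we use a scheme $U^{n+1}=SU^n$ with real coefficients independent of $J$:
\[
(SU)_{l,j}=\sum_{|k|\le N}g_{l,k}U_{l,j+k},\qquad g_l(\kappa)=\sum_{|k|\le N}g_{l,k}\kappa^k .
\]
It is assumed to be consistent and dissipative of some order $2r\ge2$:
\begin{itemize}
\item[(A)] For every $l$ we have $g_l(1)=1$, $g_l'(1)=-\nu_l$ and $|g_l(e^{i\xi})|<1$ for $0<|\xi|\le\pi$. Moreover, $|g_l(e^{i\xi})|=1-c_l\xi^{2r}+O(\xi^{2r+2})$ with $c_l>0$.
\end{itemize}
For $0<\nu_l<1$ this holds with $r=1$ for the upwind scheme and for \eqref{eq:bw}, and with $r=2$ for the Lax--Wendroff scheme. The case $r=1$ is that of first-order schemes. The exact shift, obtained from these schemes at $\nu_l=1$, is excluded.

Define $\phi=(\phi_1,\dots,\phi_m)$ near $\zeta=0$ by $g_l(e^{-\phi_l(\zeta)})=e^{\lambda\zeta}$ and $\phi_l(0)=0$. Then $\phi_l$ is the inverse of the real power series $\lambda^{-1}\log g_l(e^{-y})=a_ly+\dots$. By (A), the first even term of this series is $(-1)^{r+1}c_ly^{2r}/\lambda$. Hence
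\begin{equation}\label{eq:phi}
\phi(\zeta)=b_1\zeta+b_3\zeta^3+\dots+b_{2r-1}\zeta^{2r-1}+(-1)^r\gamma\zeta^{2r}+O(\zeta^{2r+1}),
\end{equation}
with $b_k\in\R^m$, $b_1=\tau$ and $\gamma_l=c_l\tau_l^{2r+1}/\lambda>0$. The vectors $b_3,\dots,b_{2r-1}$ describe numerical dispersion, and $\gamma$ describes numerical viscosity.

To describe the boundary closure, number the cells modulo $J$. The cells $j=0,-1,\dots$ then lie next to the outflow boundary, and $j=1,2,\dots$ next to the inflow boundary. We assume that on $\Z/J\Z$
\[
G_J=S+B,
\]
where $B$ is independent of $J$ and its real $m\times m$ blocks $B_{jk}$ vanish unless $j,k\in\cI:=\{1-N,\dots,N\}$. After enlarging $N$, this covers every fixed linear rule that computes ghost values from cells near the two ends. The operator $S+B$ also acts on sequences indexed by $\Z$. For this action we require:
\begin{itemize}
\item[(B1)] For every $v\in\C^m$, the sequence equal to $v$ for $j\le0$ and to $Kv$ for $j\ge1$ is fixed by $S+B$.
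\item[(B2)] For $|z|\ge1$, the only bounded solution of $(S+B)V=zV$ with $V_j\to0$ as $j\to-\infty$ is $V=0$.
\end{itemize}
Condition (B1) is consistency with the feedback law, and (B2) is a normal mode condition of the type used in \cite{GKS}. We first check that they hold for the usual closures. Part (a) below follows the classical arguments of \cite{Gol,GT}.

\begin{lem}\label{lem:closure}
\begin{itemize}
\item[(a)] Assume {\rm(A)}. Let the outflow ghost values be given by polynomial extrapolation of any fixed degree. Let the inflow ghost values be fixed linear functions of $U_{J-N+1},\dots,U_J$ that equal $Kv$ when all these arguments equal $v$. Then {\rm(B1)} and {\rm(B2)} hold for every $K$.
\item[(b)] Let $0<\nu_l<1$ and $\det K\ne0$. The scheme \eqref{eq:bw}, \eqref{eq:bwbc} satisfies {\rm(B1)}. It satisfies {\rm(B2)} if $k_{11}k_{22}=0$ or $|k_{11}k_{22}|\ge9|k_{12}k_{21}|$.
\end{itemize}
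\end{lem}

\begin{proof}
Condition (B1) is immediate in both cases. Fix a component, and let $p,q\ge0$ be minimal such that its stencil lies in $[-p,q]$. For $|z|\ge1$ the polynomial $\kappa^p(z-g_l(\kappa))$ has degree $p+q$; if $q=0$ this uses $|g_{l,0}|<1$. For $|z|>1$ it has $p$ roots in the open unit disc, by Rouch\'e's theorem. For $|z|\ge1$ the only possible root on the unit circle is the simple root $\kappa=1$ at $z=1$. This root moves inside for $z>1$, because $g_l'(1)<0$. Thus $p\ge1$, and for all $|z|\ge1$ there are $p$ non-zero roots in the closed disc and $q$ roots outside it.

Let $V$ be as in (B2). Its parts on $j\le0$ and on $j\ge1$, each completed by its own ghost values, solve the interior recurrence. The first part involves only the outer roots, and the second only the inner roots.

(a) The first part satisfies a recurrence of order $q$ with non-zero roots, and so do its finite differences. By extrapolation, a difference of some order vanishes at $q$ consecutive indices, hence identically. So this part is a polynomial in $j$. It tends to zero and therefore vanishes. This holds in all components, so the inflow ghost values are zero. The second part satisfies a recurrence of order $p$ and vanishes at $p$ consecutive indices. Hence $V=0$.

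(b) Here $p=q=1$. By \eqref{eq:bwsymbol}, the inner root $\kappa_l$ and the outer root $\kappa_l'$ have product $(3-\nu_l)/(1-\nu_l)>3$, so $|\kappa_l'|>3$. Insert the two parts into \eqref{eq:bwbc} and eliminate the amplitude of the second. A non-zero solution exists exactly when $\diag(\kappa_l-1)K-\Sigma K\Sigma\diag(\kappa_l'-1)$ is singular, that is, when
\begin{equation}\label{eq:lop}
k_{11}k_{22}=k_{12}k_{21}R(z),\qquad
R(z)=\frac{(\kappa_1'+\kappa_2-2)(\kappa_2'+\kappa_1-2)}{(\kappa_1'-\kappa_1)(\kappa_2'-\kappa_2)} .
\end{equation}
Since $0<|R(z)|\le\prod_l(|\kappa_l'|+3)/(|\kappa_l'|-1)<9$, either hypothesis excludes \eqref{eq:lop}.
\end{proof}

\begin{defn}[Limiting rate]
Let $\HH$ be the closure in $(\R/2\pi\Z)^m$ of the image of the real linear span of $b_1,b_3,\dots,b_{2r-1}$. We set
\begin{equation}\label{eq:sigmastar}
\sigma_*=\sup\big\{\sigma\in\R:\ F(e^{-\sigma\tau-d\gamma-i\theta})=0\ \text{ for some } d\ge0,\ \theta\in\HH\big\}.
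\end{equation}
\end{defn}

By Kronecker's theorem, $\theta\in\HH$ if and only if $\mathbf n\cdot\theta\in2\pi\Z$ for every $\mathbf n\in\Z^m$ orthogonal to $b_1,b_3,\dots,b_{2r-1}$.

\begin{thm}[Stability and limiting rate]\label{thm:limit}
Assume {\rm(A)}, {\rm(B1)} and {\rm(B2)}. Then $\sigma_J\to\sigma_*$ as $J\to\infty$. For every $\sigma>\sigma_*$ there are $C$ and $J_0$ such that
\begin{equation}\label{eq:decay}
\|U^n\|\le Ce^{\sigma t^n}\|U^0\|\qquad\text{for all } J\ge J_0,\ n\ge0\text{ and }U^0 .
\end{equation}
In particular, the scheme is uniformly exponentially stable if and only if $\sigma_*<0$.
\end{thm}

\begin{proof}
Fix $M>0$. We study the spectrum in $|z|>e^{-M\dt}$. Throughout, $J$ is large, and constants may depend on $M$ but not on $J$.

\emph{Step 1: an uncoupled reference problem.}
Put $\mu=2(M+1)\max_l\tau_l+1$ and $\beta=e^{-\mu}$. Extend grid functions from $\{1,\dots,J\}$ to $\Z$ by $U_{j-J}=\beta U_j$. The norm
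\[
\|U\|_\beta^2=\sum_{j=1}^Je^{-2\mu jh}|U_j|^2
\]
is uniformly equivalent to $h^{-1/2}\|U\|$. The operator $S$ acts on these extended functions. In component $l$ it has the orthonormal eigenbasis $J^{-1/2}(\kappa^j)_j$, $\kappa^J=1/\beta$, with eigenvalues $g_l(\kappa)$.

For $(y,\xi)$ near $(0,0)$, assumption (A) gives
\begin{equation}\label{eq:deriv}
\partial_y\log|g_l(e^{y+i\xi})|=\partial_\xi\arg g_l(e^{y+i\xi})\le-\nu_l/2 .
\end{equation}
For small $y$ and the other $\xi\in[-\pi,\pi]$, the modulus $|g_l|$ is at most a constant less than one. Hence
\begin{equation}\label{eq:normS}
\|S\|_\beta\le\max_le^{-\nu_l\mu h/2}\le e^{-(M+1)\dt}.
\end{equation}

Let $D_\beta$ multiply a sequence by $\beta$ on $j\le0$ and leave it unchanged on $j\ge1$. The matrix $B_\beta=D_\beta(S+B)D_\beta^{-1}-S$ is supported in $\cI\times\cI$. The operator $S+B_\beta$ satisfies (B2), and it satisfies (B1) with $K/\beta$ in place of $K$. Near $j=0$, our extension is $D_\beta$ applied to the periodic extension. On extended functions we therefore have
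\begin{equation}\label{eq:pert}
G_J=S+EB_\beta\Pi .
\end{equation}
Here $\Pi$ is restriction to $\cI$, and $Ef$ is the extended function equal to $f$ on $\cI$ and to zero for $N<j\le J-N$. Put $Z_J(z)=\Pi(z-S)^{-1}E$. A number $z$ with $|z|>e^{-M\dt}$ is an eigenvalue of $G_J$ exactly when $I-B_\beta Z_J(z)$ is singular. The size of this matrix does not depend on $J$.

\emph{Step 2: the spectrum near $z=1$.}
Choose $\delta_0>0$ such that $\kappa=1$ is the only zero of each $g_l-1$ in $e^{-\delta_0}\le|\kappa|\le e^{\delta_0}$. Let $z=e^{\lambda\zeta}$ with $|\zeta|\le\delta$, where $\delta$ is small. The only zero of $g_l-z$ in this annulus is then the simple zero $\kappa_l=e^{-\phi_l(\zeta)}$. With $g=\diag(g_l)$, define
\begin{equation}\label{eq:green}
\Gamma_z(j)=\frac1{2\pi i}\oint_{|\kappa|=e^{\delta_0}}\kappa^{j-1}(z-g(\kappa))^{-1}\,d\kappa .
\end{equation}
This is a fundamental solution of $z-S$ on $\Z$. For $j\ge0$ we move the contour to $|\kappa|=e^{-\delta_0}$. This gives, for all $j$,
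\begin{equation}\label{eq:greenexp}
\Gamma_z(j)=\mathbf 1_{j\ge0}X^jY+O(e^{-\delta_0|j|}),\qquad X=\diag(\kappa_l),\quad Y=\diag\Big(\frac{-1}{\kappa_lg_l'(\kappa_l)}\Big).
\end{equation}
For $j,k\in\cI$ put
\[
Z(z)_{jk}=\Gamma_z(j-k),\qquad A(z)=I-B_\beta Z(z),\qquad (\Phi v)_j=X^jv,\qquad \Psi f=\sum_{k\in\cI}X^{-k}Yf_k .
\]

The matrix $A(1)$ is invertible. Indeed, let $A(1)f=0$. Then $V=\Gamma_1*f$ is bounded, tends to zero at $-\infty$, and satisfies $(1-S)V=f=B_\beta V$. By (B2), $V=0$, so $f=0$. After decreasing $\delta$, the matrix
\[
\widetilde K(\zeta)=\beta\big(I+\Psi A(z)^{-1}B_\beta\Phi\big)
\]
is thus holomorphic near $|\zeta|\le\delta$.

We claim that $\widetilde K(0)=K$. Take $\zeta=0$, $v\in\C^m$, $f=A(1)^{-1}B_\beta\Phi v$ and $V=v+\Gamma_1*f$. Then $(1-S)V=f=B_\beta V$. The limit of $V$ is $v$ at $-\infty$ and $\widetilde K(0)v/\beta$ at $+\infty$. By (B2), $V$ coincides with the step solution from (B1), whose value for $j\ge1$ is $Kv/\beta$. This proves the claim.

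Now write $\zeta=hs$, so that $z=e^{s\dt}$, and put
\[
\Omega_J=\{s:\Re s>-M,\ |hs|<\delta\},\qquad w(s)=e^{-\phi(hs)/h}=(\kappa_l^J)_l .
\]
By \eqref{eq:phi} we may assume that $|\phi_l'-\tau_l|\le\tau_l/2$ on $|\zeta|\le\delta$, and that $\Re\phi_l(i\xi)\ge\gamma_l\xi^{2r}/2$ for real $|\xi|\le\delta$. Integration along a horizontal segment gives, on $\Omega_J$,
\begin{equation}\label{eq:wbound}
|w_l(s)|\le\exp\big(-\tfrac12\gamma_lh^{2r-1}(\Im s)^{2r}-\tau_l\Re s+\tfrac12\tau_l|\Re s|\big).
\end{equation}
In particular $|\beta w_l|\le e^{-1}$. By \eqref{eq:greenexp}, the series $\sum_{n\in\Z}\beta^n\Gamma_z(j-k+nJ)$ therefore converges. It is an extended function of $j$, and $z-S$ maps it to the extension of the unit impulse at $k$. So for $j,k\in\cI$ it equals $Z_J(z)_{jk}$. Summing the geometric series, we obtain
\[
Z_J=Z+\Phi\,\Xi\,\Psi+O(e^{-\delta_0J}),\qquad \Xi=\diag\Big(\frac{\beta w_l}{1-\beta w_l}\Big).
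\]
All matrices here are uniformly bounded. Define the holomorphic function
\[
P_J(s)=\frac{\det(I-B_\beta Z_J(z))}{\det A(z)}\prod_l(1-\beta w_l(s)),\qquad s\in\Omega_J .
\]
Since $\det(A-B_\beta\Phi\Xi\Psi)=\det A\,\det(I-\Psi A^{-1}B_\beta\Phi\Xi)$, we have
\begin{equation}\label{eq:PJ}
P_J(s)=\det\big(I-\widetilde K(hs)\diag w(s)\big)+O(e^{-\delta_0J})=F(w(s))+O(h+h|s|).
\end{equation}

\emph{Step 3: the remaining values of $z$.}
Let $\mathcal N=\{e^{\lambda\zeta}:|\zeta|<\delta\}$. For $|z|\ge1$ outside $\mathcal N$, define $\Gamma_z$, $Z$ and $A$ as above, but with the unit circle as the contour in \eqref{eq:green}. Now $\Gamma_z$ decays in both directions, and (B2) again shows that $A(z)$ is invertible. Also $A(z)\to I$ as $z\to\infty$. By compactness there is $\delta'>0$ such that the set $\{|z|\ge1-\delta'\}\setminus\mathcal N$ stays away from the curves $g_l(e^{i\xi})$, and $A^{-1}$ is bounded on it. On this set the Riemann sums
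\[
Z_J(z)_{jk}=\frac1J\sum_{\kappa^J=1/\beta}\kappa^{j-k}(z-g(\kappa))^{-1}
\]
converge uniformly to $Z(z)_{jk}$. Hence $(I-B_\beta Z_J)^{-1}$ is uniformly bounded there. In particular, the eigenvalues of $G_J$ in $|z|>e^{-M\dt}$ are exactly the numbers $e^{s\dt}$ with $s\in\Omega_J$ and $P_J(s)=0$.

\emph{Step 4: limits of zeros.}
For real $\omega$ put $\Theta_h(\omega)=\sum_{k=0}^{r-1}(-1)^kb_{2k+1}h^{2k}\omega^{2k+1}$. Modulo $2\pi$ this vector lies in $\HH$. If $h^{2r-1}\omega^{2r}$ stays bounded, then $h\omega\to0$. In that case \eqref{eq:phi} and \eqref{eq:PJ} give, uniformly for bounded $s$ with $\Re s>-M$,
\begin{equation}\label{eq:limit}
P_J(s+i\omega)=F\Big(\exp\big(-s\tau-h^{2r-1}\omega^{2r}\gamma-i\Theta_h(\omega)\big)\Big)+o(1).
\end{equation}
Suppose that $s_J\in\Omega_J$ and $P_J(s_J)\to0$ along a sequence $J\to\infty$. Then $\Re s_J$ and $h^{2r-1}(\Im s_J)^{2r}$ are bounded. Otherwise \eqref{eq:wbound} would give $w(s_J)\to0$ along a subsequence, and the first equality in \eqref{eq:PJ} would give $P_J(s_J)\to1$. Along a subsequence we therefore have
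\begin{equation}\label{eq:subseq}
\Re s_J\to\bar\sigma,\quad h^{2r-1}(\Im s_J)^{2r}\to d,\quad \Theta_h(\Im s_J)\to\theta\in\HH,\quad F(e^{-\bar\sigma\tau-d\gamma-i\theta})=0 .
\end{equation}
In particular $\bar\sigma\le\sigma_*$.

\emph{Step 5: the decay estimate.}
Let $\sigma>\sigma_*$, take $M>|\sigma|$, and put $\varrho=e^{\sigma\dt}$. By Step 4, $|P_J|\ge c>0$ on $\Omega_J\cap\{\Re s\ge\sigma\}$ for all large $J$. By Steps 2 and 3, $\rho(G_J)<\varrho$, and $(I-B_\beta Z_J(z))^{-1}$ is uniformly bounded on $|z|=\varrho$.

We use Carleson's embedding theorem \cite[Chapter II]{Gar}. It states that $\int|p|^2d\mathfrak m\le CC_0\|p\|^2_{H^2}$ on the Hardy space $H^2$ if the measure $\mathfrak m$ on the open unit disc gives mass at most $C_0\varepsilon$ to every disc of radius $\varepsilon$ centred on the unit circle. Here $C$ is an absolute constant.

Give mass $1/J$ to each point $g_l(\kappa)/\varrho$ with $\kappa^J=1/\beta$. By \eqref{eq:normS}, such a disc has no mass if $\varepsilon<1-e^{-\dt}$. The points with $\kappa$ away from $1$ stay at a fixed distance from the unit circle. By \eqref{eq:deriv}, the arguments of the other points are separated by at least $\pi\nu_lh$. So the mass of the disc is at most $C(\varepsilon+h)$, and the hypothesis holds uniformly in $J$. Thus
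\[
\frac1J\sum_{\kappa^J=1/\beta}\Big|\sum_{n\ge0}u_n\big(g_l(\kappa)/\varrho\big)^n\Big|^2\le C\sum_{n\ge0}|u_n|^2
\]
for scalar sequences $(u_n)$. In the eigenbasis of Step 1, this inequality and its dual give
\begin{equation}\label{eq:adm}
\Big\|\sum_{n\ge0}(S/\varrho)^nEf^n\Big\|_\beta^2\le C\sum_{n\ge0}|f^n|^2,\qquad
\sum_{n\ge0}|\Pi(S/\varrho)^nU|^2\le C\|U\|_\beta^2 .
\end{equation}

For a solution of the scheme, let $f^n=B_\beta\Pi U^n$. By \eqref{eq:pert}, on $|z|=\varrho$,
\[
\sum_{n\ge0}f^nz^{-n-1}=(I-B_\beta Z_J(z))^{-1}B_\beta\sum_{n\ge0}\Pi S^nU^0z^{-n-1}.
\]
Parseval's identity and the second estimate in \eqref{eq:adm} yield $\sum_n\varrho^{-2n}|f^n|^2\le C\|U^0\|_\beta^2$. Finally,
\[
\varrho^{-n}U^n=(S/\varrho)^nU^0+\varrho^{-1}\sum_{k<n}(S/\varrho)^{n-1-k}E\varrho^{-k}f^k,
\]
so the first estimate in \eqref{eq:adm} proves \eqref{eq:decay}. It follows that $\limsup\sigma_J\le\sigma_*$.

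\emph{Step 6: sharpness.}
Let $\xi$ be uniformly distributed on an interval $[\xi_1,\xi_2]$ with $0<\xi_1<\xi_2$. Put $\omega=\xi h^{1/(2r)-1}$, so that $h^{2r-1}\omega^{2r}=\xi^{2r}$. Let $\mathbf n\in\Z^m$ define a character that is non-trivial on $\HH$, and let $k<2r$ be the smallest odd index with $\mathbf n\cdot b_k\ne0$. Then
\[
\mathbf n\cdot\Theta_h(\omega)=h^{k/(2r)-1}\big(\pm(\mathbf n\cdot b_k)\xi^k+o(1)\big),
\]
where the remainder tends to zero in $C^2[\xi_1,\xi_2]$. The prefactor tends to infinity, so one integration by parts gives $\int_{\xi_1}^{\xi_2}e^{i\mathbf n\cdot\Theta_h}d\xi\to0$. By Weyl's criterion, the distribution of $\Theta_h(\omega)$ converges to the Haar measure of $\HH$. In particular, $\Theta_h(\omega)$ meets any given non-empty open subset of $\HH$ for all large $J$.

Now let $F(e^{-\bar\sigma\tau-d\gamma-i\theta})=0$ with $d\ge0$ and $\theta\in\HH$, and take $M>|\bar\sigma|$. Letting the interval shrink to $d^{1/(2r)}$, a diagonal argument gives $\omega_J$, for all large $J$, with $h^{2r-1}\omega_J^{2r}\to d$ and $\Theta_h(\omega_J)\to\theta$. By \eqref{eq:limit}, $P_J(s+i\omega_J)\to F(e^{-s\tau-d\gamma-i\theta})$ uniformly near $s=\bar\sigma$. The limit is entire, vanishes at $\bar\sigma$, and tends to $1$ as $s\to+\infty$. By Hurwitz's theorem, $P_J$ has zeros whose real parts tend to $\bar\sigma$. Hence $\liminf\sigma_J\ge\sigma_*$.
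\end{proof}

\begin{cor}\label{cor:limit}
Assume {\rm(A)}, {\rm(B1)} and {\rm(B2)}.
\begin{itemize}
\item[(a)] We have $\sigma_c\le\sigma_*\le\sigma_0$. Hence the scheme is uniformly exponentially stable if $\rho_0(K)<1$.
\item[(b)] If the $\tau_l$ are rationally independent, then $\sigma_J\to\sigma_c$.
\item[(c)] For the Lax--Wendroff scheme with $m=2$ and $a_1\ne a_2$, we have $\sigma_J\to\sigma_0$. It is uniformly exponentially stable if and only if $\rho_0(K)<1$.
\end{itemize}
\end{cor}

\begin{proof}
Taking $d=0$ and $\theta\in\R\tau$ in \eqref{eq:sigmastar} gives $\sigma_c\le\sigma_*$. The rest of (a) and (b) follows from Lemma \ref{lem:poly}. In (c),
\[
g_l(e^{-y})=1+\nu_l\sinh y+\nu_l^2(\cosh y-1)=\exp\big(\nu_ly+\tfrac16\nu_l(1-\nu_l^2)y^3+O(y^4)\big).
\]
So $b_3$ has entries $-\tau_l(\tau_l^2-\lambda^2)/6$. Since $\tau_1\ne\tau_2$, the vectors $b_1$ and $b_3$ span $\R^2$. Thus $\HH$ is the whole torus and $\sigma_*=\sigma_0$.
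\end{proof}

\begin{rem}
Condition {\rm(B2)} cannot be omitted. If it fails at some $|z_0|>1$, then $\det A(z_0)=0$ in Step 3. By Hurwitz's theorem, eigenvalues of $G_J$ then converge to $z_0$, so $\sigma_J\to+\infty$. This happens with the closure \eqref{eq:bwbc} for some arbitrarily small invertible $K$, because \eqref{eq:lop} is homogeneous in $K$ and $0<R(z)<1$ for real $z>1$.
\end{rem}

We now determine the size of $\sigma_c-\sigma_J$ in Corollary \ref{cor:limit}(b), for first-order schemes. Assume $F\not\equiv1$ and put
\[
F_0(u)=F(e^{-\sigma_0\tau-u}),\qquad \cY=\{y\in\R^m:F_0(iy)=0\}.
\]
By Lemma \ref{lem:poly}, $\cY$ is non-empty, and $F_0(u)\ne0$ if $\Re u_l>0$ for all $l$. Suppose that $\tau\cdot\nabla F_0(iy)\ne0$ at some $y\in\cY$. Near $u=0$, the equation $F_0(iy+\chi\tau+u)=0$ then has a unique small solution
\[
\chi=\chi_y(u)=-p_y\cdot u+q_y(u)+O(|u|^3),
\]
where $q_y$ is a complex quadratic form. Let $Q_y$ be the restriction of $\Re q_y$ to $\R^m$.

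We have $\Re\chi_y(u)\le0$ whenever all $\Re u_l\ge0$. Hence $p_y$ is real with non-negative entries, and $Q_y\ge0$. The identity $\chi_y(u+c\tau)=\chi_y(u)-c$ shows that $p_y\cdot\tau=1$ and that $Q_y$ is invariant under translations along $\tau$.

\begin{defn}[Non-degenerate feedback]
The matrix $K$ is non-degenerate for $\tau$ if $F\not\equiv1$, the set $\cY$ is finite modulo $2\pi\Z^m$, and for each $y\in\cY$ we have $\tau\cdot\nabla F_0(iy)\ne0$ and $Q_y$ vanishes only on $\R\tau$. In this case we set
\[
\cE_h(y)=Q_y(y)+h\,(p_y\cdot\gamma)(p_y\cdot y)^2,\qquad \cM(h)=\min_{y\in\cY}\cE_h(y).
\]
\end{defn}

The first term of $\cE_h(y)$ measures how far a wave of frequency $p_y\cdot y$ is from the critical phases $y$. The second term is the viscous damping of that wave. We write $a\asymp b$ if $a/b$ lies between two positive constants. The vector $\tau$ is called \emph{badly approximable} if, for $\varkappa=1/(m-1)$ and some $c>0$,
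\begin{equation}\label{eq:dio}
\dist(\mathbf n,\R\tau)\ge c|\mathbf n|^{-\varkappa}\qquad\text{for all }\mathbf n\in\Z^m\setminus\{0\}.
\end{equation}
For $m=2$ this holds whenever $\tau_1/\tau_2$ is a quadratic irrational. By the Borel--Cantelli lemma, almost every $\tau$ satisfies \eqref{eq:dio} for every $\varkappa>1/(m-1)$, with $c$ depending on $\varkappa$. We call such $\tau$ \emph{typical}.

\begin{thm}[Additional decay due to viscosity]\label{thm:gain}
Assume {\rm(A)} with $r=1$, {\rm(B1)} and {\rm(B2)}. Let $m\ge2$, let the $\tau_l$ be rationally independent, and let $K$ be non-degenerate. Then $\cM=\cM(h)\to0$ as $h\to0$, and
\begin{equation}\label{eq:gain}
\sigma_c-\sigma_J=\cM+O\big(\cM^{3/2}+\sqrt{h\cM}+h\big).
\end{equation}
\begin{itemize}
\item[(a)] If the supremum defining $\sigma_c$ is attained, then $\sigma_c-\sigma_J=O(h)$.
\item[(b)] Otherwise $(\sigma_c-\sigma_J)/\cM\to1$ and $\cM/h\to+\infty$.
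\item[(c)] In case {\rm(b)}, suppose that $\cY\subset\pi\Z^m$. Then $\sigma_c-\sigma_J\asymp h^{1/m}$ for badly approximable $\tau$, and $\sigma_c-\sigma_J=h^{1/m+o(1)}$ for typical $\tau$.
\end{itemize}
\end{thm}

\begin{proof}
Here $\sigma_c=\sigma_*=\sigma_0$. For $y\in\cY$ put $\omega=p_y\cdot y$ and $\vartheta=\omega\tau-y$. Then $p_y\cdot\vartheta=0$ and $Q_y(y)=Q_y(\vartheta)$. Only finitely many pairs $(p_y,Q_y)$ occur, and $p_y\cdot\gamma>0$. Hence, uniformly in $y$ and $h\le1$,
\begin{equation}\label{eq:equiv}
\cE_h(y)\asymp|\vartheta|^2+h\omega^2\asymp|y|_h^2:=\dist(y,\R\tau)^2+h|y|^2 .
\end{equation}
So the minimum defining $\cM$ exists. By Kronecker's theorem $\dist(\cY,\R\tau)=0$, and thus $\cM\to0$.

As in \cite{APW}, we match the leading eigenvalues with the small values of the quadratic form. Take $M>1+|\sigma_0|$ in the proof of Theorem \ref{thm:limit}, and write $e_h(x)=x^{3/2}+\sqrt{hx}+h$. Let $\cE=\cE_h(y)$ be small, and let $s=\sigma_0+i\omega+s'$ with $|s'|\le1$. Since $h\omega^2$ is bounded, \eqref{eq:phi} gives
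\[
\phi(hs)/h=s\tau-hs^2\gamma+O(h^2|s|^3)=s\tau+h\omega^2\gamma+O(h+h|\omega|).
\]
With $u=i\vartheta+h\omega^2\gamma$, equation \eqref{eq:PJ} becomes
\[
P_J(s)=F_0(iy+s'\tau+u)+O(h+\sqrt{h\cE}).
\]
On a fixed small disc $|s'|\le\varepsilon_0$, and for small $u$, the first term equals $s'-\chi_y(u)$ times a holomorphic function bounded away from zero. By Rouch\'e's theorem, $P_J$ has exactly one zero $s(y)$ in this disc once $h$ and $\cE$ are below fixed thresholds. At this zero $s'=\chi_y(u)+O(h+\sqrt{h\cE})$. Moreover,
\[
\Re\chi_y(u)=-h\omega^2\,p_y\cdot\gamma-Q_y(\vartheta)+O(|\vartheta|h\omega^2+h^2\omega^4+|\vartheta|^3)=-\cE+O(\cE^{3/2}).
\]
Therefore
\begin{equation}\label{eq:onezero}
\sigma_0-\Re s(y)=\cE+O(e_h(\cE)).
\end{equation}
Choosing a minimiser $y$, we obtain $\sigma_0-\sigma_J\le\cM+Ce_h(\cM)$.

Conversely, let $s_J$ be a zero of $P_J$ with $\Re s_J=\sigma_J$. We know that $\sigma_J\to\sigma_0$. Every limit in \eqref{eq:subseq} thus satisfies $F_0(d\gamma+i\theta)=0$, which forces $d=0$ and $\theta\in\cY$. Since $\Theta_h(\omega)=\omega\tau$, it follows that $h(\Im s_J)^2\to0$ and that there are $y_J\in\cY$ with $(\Im s_J)\tau-y_J\to0$. Then $p_{y_J}\cdot y_J-\Im s_J\to0$ and $\cE=\cE_h(y_J)\to0$. So $s_J=s(y_J)$ for large $J$, and \eqref{eq:onezero} gives
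\[
\cE-Ce_h(\cE)\le\sigma_0-\sigma_J\le\cM+Ce_h(\cM).
\]
For small $x$ we have $Ce_h(x)\le x/2+C'h$. Hence $\cM\le\cE\le3\cM+4C'h$, and so $e_h(\cE)=O(e_h(\cM))$. This proves \eqref{eq:gain}.

The supremum defining $\sigma_c$ is attained exactly when $\cY$ meets $\R\tau$. In that case $\cM=O(h)$ by \eqref{eq:equiv}, which proves (a). Conversely, suppose that $\cM=O(h)$ along a sequence. Then the minimisers are bounded, so they take finitely many values. Their distance to $\R\tau$ tends to zero, so one of them lies on $\R\tau$. Thus $\cM/h\to\infty$ in case (b), and the error in \eqref{eq:gain} is $o(\cM)$.

For (c), assume \eqref{eq:dio} and put $\varsigma=\varkappa/(1+\varkappa)$. Every non-zero $y\in\pi\Z^m$ satisfies
\[
|y|_h^2\ge c\big(|y|^{-2\varkappa}+h|y|^2\big)\ge ch^{\varsigma}.
\]
Since $0\notin\cY$, this gives $\cM\ge ch^\varsigma$. The unit ball of $|\cdot|_h$ has volume $\asymp h^{-1/2}$. By Minkowski's second theorem \cite{Cas}, the successive minima $\ell_1\le\dots\le\ell_m$ of $2\pi\Z^m$ in this norm satisfy $\ell_1\cdots\ell_m\le Ch^{1/2}$. As $\ell_1^2\ge ch^\varsigma$, we get $\ell_m^2\le Ch^{1-(m-1)\varsigma}$. Every coset of the lattice contains a point of norm at most $m\ell_m/2$, and $\cY$ contains a coset. Hence
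\[
ch^{\varsigma}\le\cM\le Ch^{1-(m-1)\varsigma}.
\]
Both exponents equal $1/m$ for $\varkappa=1/(m-1)$, and they tend to $1/m$ as $\varkappa\downarrow1/(m-1)$.
\end{proof}

For two equations, the hypotheses on $K$ hold outside an explicit set of measure zero.

\begin{cor}\label{cor:two}
Assume {\rm(A)} with $r=1$, {\rm(B1)} and {\rm(B2)}. Let $m=2$, let $\tau_1/\tau_2$ be irrational, and suppose that
\begin{equation}\label{eq:generic}
k_{12}k_{21}\ne0,\qquad |k_{11}|^{\tau_1+\tau_2}|\det K|^{\tau_2}\ne|k_{22}|^{\tau_1+\tau_2}|\det K|^{\tau_1}.
\end{equation}
If $F(e^{-\sigma_c\tau})=0$, then $\sigma_c-\sigma_J=O(h)$. Otherwise $\sigma_c-\sigma_J\asymp\sqrt h$ for badly approximable $\tau$, and $\sigma_c-\sigma_J=h^{1/2+o(1)}$ for typical $\tau$.
\end{cor}

\begin{proof}
With $x_l=e^{-u_l}$ we have $F_0=1-\alpha_1x_1-\alpha_2x_2+\alpha_3x_1x_2$. Here $\alpha_l=k_{ll}e^{-\sigma_0\tau_l}$ for $l=1,2$, and $\alpha_3=e^{-\sigma_0(\tau_1+\tau_2)}\det K\ne\alpha_1\alpha_2$. The zero set is therefore the graph $x_2=(1-\alpha_1x_1)/(\alpha_2-\alpha_3x_1)$. By Lemma \ref{lem:poly}, the function
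\[
|1-\alpha_1x_1|^2-|\alpha_2-\alpha_3x_1|^2=1+\alpha_1^2-\alpha_2^2-\alpha_3^2-2(\alpha_1-\alpha_2\alpha_3)\Re x_1
\]
has minimum zero on $|x_1|=1$.

Suppose that $\alpha_1=\alpha_2\alpha_3$. Then $(1-\alpha_2^2)(1-\alpha_3^2)=0$. The case $\alpha_2^2=1$ gives $\alpha_3=\alpha_1\alpha_2$, which is false. The case $\alpha_3^2=1$ gives $|\alpha_1|=|\alpha_2|$ and $e^{\sigma_0(\tau_1+\tau_2)}=|\det K|$, which contradicts \eqref{eq:generic}. So the function has exactly one zero on the circle, at $x_1=1$ or $x_1=-1$, and this zero has order two. There $x_2=\pm1$. Thus $\cY$ is a single coset of $2\pi\Z^2$, contained in $\pi\Z^2$.

Near $iy$, $y\in\cY$, we have $\partial_2F_0\ne0$, and the zero set is a curve $iy+(v,\psi(v))$. We have just shown that $-\Re\psi(it)=\log|x_2|\asymp t^2$ for small real $t$. Hence $\psi'(0)$ is real, and $\psi'(0)\le0$ by Lemma \ref{lem:poly}. So $\tau$ is not tangent to the curve, which means $\tau\cdot\nabla F_0(iy)\ne0$. The second entry $p_{y,2}$ of $p_y$ is non-zero because $\partial_2F_0\ne0$. Finally,
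\[
0=\Re\chi_y(it,\psi(it))=-p_{y,2}\Re\psi(it)-t^2Q_y(1,\psi'(0))+O(|t|^3)
\]
shows that $Q_y\ne0$. Thus $K$ is non-degenerate. Since $\tau_1/\tau_2$ is irrational, $\cY$ meets $\R\tau$ exactly when $0\in\cY$, that is, when $F(e^{-\sigma_c\tau})=0$. Theorem \ref{thm:gain} now applies.
\end{proof}

\begin{rem}
The order $h^{1/m}$ occurs for every $m\ge2$. Let all entries of $K$ equal $-k$, with $0<k<1/m$. Then $F=1+k\sum_lw_l$, $\sigma_0<0$ and $\cY=(\pi,\dots,\pi)+2\pi\Z^m$. Expanding $F_0$ shows that $p=p_y$ is a positive multiple of $e^{-\sigma_0\tau}$, and that $Q_y(\vartheta)=\frac12\sum_lp_l(\vartheta_l-(p\cdot\vartheta)\tau_l)^2$. So Theorem \ref{thm:gain}(c) applies to the upwind scheme with $0<\nu_l<1$, for rationally independent, badly approximable travel times.
\end{rem}

\section{Computations for test cases}\label{sec:examples}

We apply the results to the three linear or linearised models used in \cite{BW}, with the same steady states. All values are obtained from the formulas above, not from simulations. Every scheme is assumed to satisfy (A), (B1) and (B2). In the last two examples we use
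\begin{equation}\label{eq:Kex}
K=\begin{pmatrix}-k&1\\-k&0\end{pmatrix},\qquad k>0,\qquad F(w)=1+kw_1+kw_1w_2 .
\end{equation}
For this matrix, $\sigma_0$ is the root of $k(e^{-\sigma\tau_1}+e^{-\sigma(\tau_1+\tau_2)})=1$. Both parts of Lemma \ref{lem:closure} apply to it.

\subsection{Example 1: linear wave equation}

Here $a_1=a_2=1$. If the same scheme is used in both components, then $\gamma_1=\gamma_2$ and $\HH=\{\theta_1=\theta_2\}$. Hence $\sigma_*=\log\rho(K)=\sigma_c$, and uniform exponential stability is equivalent to $\rho(K)<1$.

For \eqref{eq:bw}, \eqref{eq:bwbc} with $K=e^{-\mu/2}I$, $\mu=\lambda=0.5$ and $J=100$, Lemma \ref{lem:bw} gives the exact rate $\eta\approx0.4994$ for $\mathcal L^n$. The bound of \cite{BW} is $\eta_N\approx0.4969$, and the continuous rate is $0.5$.

\subsection{Example 2: isothermal Euler equations}

With sound speed $1$ and flow velocity $0.2$, we have $a_1=1.2$, $a_2=0.8$ and $\tau=(5/6,5/4)$. Take $k=0.52$ in \eqref{eq:Kex}.

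For a first-order scheme, $\HH=\{3\theta_1-2\theta_2\in2\pi\Z\}$. For $\theta\in\HH$ write $\theta_1=\pi+\psi_1$ and $\theta_1+\theta_2=\pi+\psi_2$ modulo $2\pi$, with $|\psi_l|\le\pi$. Then $5\psi_1-2\psi_2$ is an odd multiple of $\pi$, so $\max_l|\psi_l|\ge\pi/7$. For $\sigma\ge-0.005$ and $d\ge0$ this gives
\[
\Re F(e^{-\sigma\tau-d\gamma-i\theta})\ge1-0.52\,\big(1+\cos(\pi/7)\big)\,e^{0.005\cdot25/12}>0 .
\]
Hence $\sigma_c\le\sigma_*\le-0.005$. The continuous system is exponentially stable, and the first-order schemes are uniformly exponentially stable.

For the Lax--Wendroff scheme, Corollary \ref{cor:limit}(c) gives $\sigma_J\to\sigma_0\approx0.027>0$. This scheme has exponentially growing solutions on all sufficiently fine grids, for every CFL number in $(0,1)$ and every closure satisfying (B1) and (B2). The cause is dispersion. It shifts the relative phase of the two waves by order one at frequencies of order $h^{-2/3}$, whereas damping becomes effective only at order $h^{-3/4}$.

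\subsection{Example 3: Saint-Venant equations}

With depth $4$, discharge $10$ and gravitational constant $9.8$, the speeds are $a_{1,2}=14/\sqrt5\pm5/2$. Their ratio $(28+5\sqrt5)/(28-5\sqrt5)$ is a quadratic irrational. Take $0<k<1/2$ in \eqref{eq:Kex}. Then $\sigma_c=\sigma_0<0$, and $\sigma_J\to\sigma_c$ for schemes of every order.

Condition \eqref{eq:generic} holds, and $F(e^{-\sigma_c\tau})=2\ne0$. For first-order schemes, including the upwind scheme and \eqref{eq:bw}, \eqref{eq:bwbc} with CFL number below one, Corollary \ref{cor:two} gives constants $c,C>0$ such that
\[
c\sqrt{\dx}\le\sigma_c-\sigma_J\le C\sqrt{\dx}
\]
on all fine grids. The numerical solutions thus decay strictly faster than the continuous rate, by a margin much larger than the viscosity coefficient.

\section{Conclusion}

For dissipative schemes with a consistent and stable boundary closure, the numerical growth rate converges to the number $\sigma_*$ in \eqref{eq:sigmastar}. Its sign decides uniform exponential stability. The Hale--Silkowski condition is sufficient for all these schemes, and it is necessary for the Lax--Wendroff scheme applied to two equations with distinct speeds.

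For first-order schemes with rationally independent travel times and non-degenerate feedback, Theorem \ref{thm:gain} gives a quantitative form of the explanation proposed in \cite{BH}. Viscosity raises the decay rate by much more than $\dx$ exactly when no eigenvalue of the continuous system attains the continuous rate.

The two theorems concern fine grids, and the threshold $J_0$ is not explicit. Components transported without dissipation are covered only by Lemma \ref{lem:bw}. Source terms, variable coefficients and the analogue of \eqref{eq:gain} for higher-order schemes are not treated here.

\end{document}
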